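# One-pass repeated cuts for the time cost tradeoff problem: A lower bound for all integer step sizes and a tight approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PD-algorithm shortens a project along one minimum cut after another. We ask what it can achieve with arbitrary integer step sizes, if each step continues from the current schedule and shortens the project along a cheapest cut for that step size. For every fixed $\eta>0$ we construct projects with linear costs, an arbitrarily large required reduction $R$, and $O(\log^2R)$ activities, on which every such run that ends at an optimum takes at least $R^{1-\eta}$ steps. Approximation is much cheaper. For convex costs, depth $L$ and $0<\varepsilon\le1$, a fixed sequence of $O(\frac L\varepsilon\log(1+\frac{\varepsilon R}L))$ steps comes within a factor $1+\varepsilon$ of the optimum. For $L\ge4$ and $\varepsilon\le1/200$ this number is best possible for such runs, up to a constant factor.

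## 1 The question

In [Phillips and Dessouky (1977)] the time cost tradeoff problem is solved by repeated minimum cuts. Each cut tells which activities to expedite, and which to lengthen again, so that the project ends earlier. This PD-algorithm is not polynomial, because the optimal cost curve can have exponentially many breakpoints [Skutella (1998)]. The scaling version in [Hochbaum (2016)] takes long steps first and shorter steps later, always continuing from the schedule it has reached. Megow and Simon found a project on which it misses the optimum. The errata [Hochbaum (2023)] reports their example and gives a correct algorithm, which restarts the PD-algorithm in every scaling stage.

The example rules out one scaling rule. Could better step sizes save the idea of a single pass, and if not, how close to the optimum can a single pass come? Counting breakpoints does not settle this, since a run may leave the optimal curve and return to it later.

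We study *one-pass runs*. Such a run starts from the normal earliest start schedule. In each step it chooses an integer $\Delta\ge1$ and shortens the project by $\Delta$ along a cut of least true cost. Activities may be lengthened again, as in the PD-algorithm, but the finish time decreases in every step. Let $R$ be the required total reduction, $n$ the number of activities, and $L$ the *depth*, the largest number of activities on a path. We prove the following.

- **No step sizes make one pass both exact and polynomial** (Theorem 3.1). For every fixed $\eta>0$ there are projects with linear costs, depth 3 and $n=O(\log^2R)$ on which a single step longer than $R^\eta$ makes the optimum unreachable. The number of steps needed is then at least $R^{1-\eta}$, and can be $2^{\Omega(\sqrt n)}$. The exponent of $R$ is essentially best possible, since $R$ unit steps always suffice.
- **One pass gives an approximation scheme** (Theorem 4.1). For convex costs and $0<\varepsilon\le1$, a factor $1+\varepsilon$ is achieved with $O(\frac L\varepsilon\log(1+\frac{\varepsilon R}L))$ cuts. The step sizes depend only on $L$, $R$ and $\varepsilon$.
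- **This number of cuts is optimal for one pass** (Theorem 4.2), up to a constant factor, when $L\ge4$ and $\varepsilon\le1/200$.

Both lower bounds hold even if the step sizes are chosen with full knowledge of the project and its optimal solution. All three results concern cuts priced at their true cost. We make no claim about other pricing rules, such as the one based on $\Delta$-critical activities in [Hochbaum (2016)].

The known polynomial cut algorithms use operations that a one-pass run lacks. With $U$ the largest duration range, the algorithm of [Hochbaum (2023)] uses $O(n^2\log U)$ cuts and restarts. Steepest descent scaling [Murota (2003)], [Kolmogorov and Shioura (2009)] needs a linear number of cuts per stage and moves events both earlier and later. The algorithm of [Ahuja, Hochbaum and Orlin (2004)] computes logarithmically many cuts in expanded graphs. Our approximation scheme computes its cuts in the project network itself, and for fixed depth their number does not grow with $n$. We count cuts, and claim no improvement in running time over general flow methods such as [Chen et al. (2022)].

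The closest approximation guarantee we know is that of [Luo, Jin and Ye (2024)]: $R$ unit cuts that never lengthen an activity give the ratio $1+\frac12+\dots+\frac1R$. Our halving of the step size without a restart resembles the approximate matching algorithm of [Duan and Pettie (2014)]. The repeated folding in Section 3.3 is in the spirit of the examples of [Zadeh (1973)].

## 2 Problem formulation

The project is an acyclic digraph $G=(V,A)$ with $n$ arcs, parallel arcs allowed, in which every node lies on a path from the start $s$ to the finish $f$. Activity $(i,j)$ has integer minimum and normal durations $0\le\underline d_{ij}\le d_{ij}$. Its cost $c_{ij}$ is a convex nonincreasing function of its duration, with $c_{ij}(d_{ij})=0$. We set $c_{ij}(x)=0$ for $x>d_{ij}$ and $c_{ij}(x)=\infty$ for $x<\underline d_{ij}$, so the function remains convex and nonincreasing. The cost is *linear* with *price* $w\ge0$ if $c_{ij}(x)=w(d_{ij}-x)$ on $[\underline d_{ij},d_{ij}]$. The activity is *fixed* if $\underline d_{ij}=d_{ij}$.

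A *schedule* is an integer vector $\mathbf t$ of event times with $t_s=0$. It gives activity $(i,j)$ the duration $\min\{d_{ij},t_j-t_i\}$. Let $\mathbf t^0$ be the earliest start schedule for the normal durations, with finish time $T^0$. Let $T^*=T^0-R$ be the target, for an integer $R\ge1$. The problem, which we assume feasible, is

$$(\mathsf{TCT})\qquad \mathrm{OPT}=\min\Big\{C(\mathbf t)=\sum_{(i,j)\in A}c_{ij}(t_j-t_i)\ :\ \mathbf t\text{ a schedule},\ t_f=T^*\Big\}.$$

A $\Delta$-step from a schedule of finite cost is the following procedure.

PROCEDURE SHORTEN $(\mathbf t,\Delta)$.

**Step 1** Give each arc $(i,j)$, with $\tau=t_j-t_i$, the capacity bounds
$$\ell_{ij}=c_{ij}(\tau)-c_{ij}(\tau+\Delta),\qquad u_{ij}=c_{ij}(\tau-\Delta)-c_{ij}(\tau).$$

**Step 2** Find $W\subset V$, with $f\in W$ and $s\notin W$, that minimizes $\sum_{i\notin W,\,j\in W}u_{ij}-\sum_{i\in W,\,j\notin W}\ell_{ij}$.

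**Step 3** Set $\mathbf t:=\mathbf t-\Delta\mathbf 1_W$.

By convexity $0\le\ell_{ij}\le u_{ij}$, so Step 2 is a minimum cut problem. The value of the cut $W$ is exactly $C(\mathbf t-\Delta\mathbf 1_W)-C(\mathbf t)$. When all times and duration bounds are multiples of $\Delta$, these are the capacities of procedure PD($\Delta$) in [Hochbaum (2023)].

A **one-pass run** starts at $\mathbf t^0$ and applies SHORTEN with positive integer step sizes that sum to $R$, keeping the cost finite. Ties are broken arbitrarily. The nodes of $W$ are said to *move* in the step.

The *advance* of node $v$ is $a_v=t^0_v-t_v$. During a run no advance decreases, and

$$0=a_s\le a_v\le a_f\le R.\tag{1}$$

An activity with normal slack $\sigma=t^0_j-t^0_i-d_{ij}$ is expedited by $(a_j-a_i-\sigma)^+$, where $x^+=\max\{x,0\}$.

## 3 The lower bound for exact solutions

A node whose optimal advance is at most 1 must never move in a step longer than 1. We pass this restriction back to $f$, which moves in every step, through a sequence of blocks. From the output of a block to its input, the bound on the optimal advance grows by a factor $2^k$, while the bound on the step size grows only by a factor 5. It is convenient to describe the blocks as circuits.

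### 3.1 Circuits and their project networks

A *circuit* consists of the nodes $s$ and $f$, followed by a nonempty sequence of *gates*. Each node $v$ has an advance $a_v$, initially 0, and $a_s$ stays 0. A *signal* of $v$ is $a_v$ plus an integer constant.

A gate has a *cap* $X$, which is a signal of an earlier node or $+\infty$. It also has one or more *targets* $r_i$, which are signals of earlier nodes. We write $r=\max_ir_i$. The gate is identified with its own signal $y$, whose constant is chosen so that initially

$$y=\min\{X,r\}.\tag{2}$$

For a given $a_f$, the *ideal* values are obtained by solving (2) for all gates in order. Each ideal advance is a nondecreasing function of $a_f$ with slope at most 1, so the ideal advances satisfy (1).

The *actual* values evolve as follows, where a prime denotes a value after the step. In a step of size $\Delta$, first $a_f$ grows by $\Delta$. Then the gates are updated in order:

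$$y'=y+\Delta\quad\text{if }\ y<r'\ \text{ and }\ y+\Delta\le X';\qquad y'=y\quad\text{otherwise.}\tag{3}$$

This rule preserves $y\le X$. We now build a project whose one-pass runs obey it.

**The objective.** Fix $R$. Let the circuit have gates $y_1,\dots,y_\gamma$ and $\kappa$ *wires*, that is, finite caps and targets. On integer vectors $\mathbf a$ satisfying (1), define

$$e_y(\mathbf a)=y+(R+1)\sum_i(r_i-y)^+\ \text{ if }y\le X,\qquad e_y(\mathbf a)=\infty\ \text{ otherwise.}$$

Two finite values of $e_y$ differ by at most $R+2\kappa R(R+1)\le5\kappa R^2$. Put $\omega=5\kappa R^2+1$ and $\Phi=\sum_{h=1}^\gamma\omega^{\gamma-h}e_{y_h}$. Suppose two vectors have finite $\Phi$ and the same $a_f$, and first differ at gate $y$. If one has strictly smaller $e_y$, then by the choice of $\omega$ it has strictly smaller $\Phi$. This has two consequences.

(i) *Rule (3) gives the unique minimizer of $\Phi$ among the vectors $\mathbf a+\Delta\mathbf 1_W$ with $f\in W$, $s\notin W$.* Fix the choices for the gates before $y$. If $y+\Delta>X'$, then $y$ cannot move. Otherwise, moving $y$ changes $e_y$ by at most $\Delta-(R+1)<0$ when $y<r'$, and by $\Delta>0$ when $y\ge r'$.

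(ii) *The ideal vector is the unique minimizer of $\Phi$ subject to (1) and $a_f=R$.* Indeed, for fixed earlier gates, $e_y$ has the unique minimizer (2).

**The network.** On the domain (1) we can write

$$\Phi(\mathbf a)=\alpha+\beta a_f+\sum w\,(a_j-a_i-\sigma)^+,\tag{4}$$

with at most $2\kappa$ terms, each having an integer $\sigma\ge0$ and a weight $w$ that is a positive integer or $\infty$. (Here $\infty\cdot0=0$.) The terms arise as follows.

- A cap gives a term with $w=\infty$ in which $j$ is a gate. It has $\sigma\ge0$ because $y\le X$ initially.
- A target gives a finite term. If its $\sigma$ is negative, we reverse it using $x^+=x+(-x)^+$.
- The total linear term $\lambda a_v$ of a gate equals $\lambda(a_v-a_s)^+$ if $\lambda\ge0$, and $|\lambda|(a_f-a_v)^++\lambda a_f$ otherwise.

We discard the terms with $j=s$, $i=f$ or $\sigma\ge R$, which vanish on (1). Let $w_{\rm tot}$ be the sum of the finite weights and $H=2w_{\rm tot}+1$.

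For each gate $v$, create a path $s\to v^-\to v^+\to f$ of three activities of normal duration $R$. The middle activity is fixed. The other two have minimum duration 0 and price $H$. The normal times along this path are $0,R,2R,3R$.

Write $s^-=s$ and $f^+=f$. For each term of (4), add an activity $(i^-,j^+)$ whose normal duration leaves it slack $\sigma$ at these times. It is fixed if $w=\infty$. Otherwise it has price $w$ and minimum duration 0, a bound that cannot be violated while all advances lie in $[0,R]$. The network has depth 3 and $T^0=3R$. We set $T^*=2R$.

Call a schedule *paired* if $v^-$ and $v^+$ have the same advance $a_v$ for every gate $v$. On (1), a paired schedule costs $\Phi(\mathbf a)$ plus a function of $a_f$ alone. Consider a $\Delta$-step from a paired schedule.

- A cut that moves some $v^+$ but not $v^-$ has infinite value.
- A cut that moves some $v^-$ but not $v^+$ has value at least $(\gamma+1)H\Delta-w_{\rm tot}\Delta$.
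- The cut $W=\{f\}$ has value at most $\gamma H\Delta+w_{\rm tot}\Delta$, which is smaller.

So the schedule stays paired, and by (i) the run follows (3). By (ii), a final vector other than the ideal one costs more than the paired ideal schedule. We have shown:

**Lemma 3.1** *For every circuit with $\kappa$ wires and every $R$ there is a feasible project with required reduction $R$, linear costs, depth 3, $O(\kappa)$ activities, durations at most $3R$ and integer prices of $O(\kappa\log(2\kappa R))$ bits, with the following property. If a one-pass run ends at an optimal schedule, then the circuit, driven by the same step sizes, ends at its ideal values.*

### 3.2 Gates and comparators

We use two kinds of gates. The gate $\mathrm{MAX}(r_1,r_2,\dots)$ has cap $+\infty$. The gate $\mathrm{MIN}(X,r)$ has cap $X$ and the single target $r$. The order of its arguments matters: a long step can carry it above $r$, but never above $X$.

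Let $\mu\ge1$. A node, or a signal of it, is *$\mu$-quiet* at a given moment if it has not yet moved in a step of size greater than $\mu$. The node $s$ is always quiet.

For $y=\mathrm{MAX}(r_1,r_2,\dots)$, rule (3) preserves $y\ge r$, because $r$ grows by at most $\Delta$ in a step. Hence $y$ moves only when a target moves, and $y$ is $\mu$-quiet as long as its targets are.

For $y=\mathrm{MIN}(X,r)$, we claim that as long as $r$ is $\mu$-quiet,

$$y\ge r\quad\text{or}\quad y>X-\mu.\tag{5}$$

This holds initially. Suppose that $y'<r'$ after a step.

- If $y\ge r$ before the step, then $r$ moved and $y$ was stopped by its cap. So $X'-y'<\Delta\le\mu$.
- If $y<r$ before the step, then $X-y<\mu$ by induction. If $X$ moves, so does $y$, by (3) and $y\le X$. So $X'-y'\le X-y<\mu$.

This proves (5). If both inputs are $\mu$-quiet, then neither moves in a step longer than $\mu$, and (5) prevents $y$ from moving in that step.

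Finally, for either kind of gate, $y\le r$ initially and $y'<r'+\Delta$ after each move. So $y<r+\mu$ while $y$ is $\mu$-quiet. Together these facts give:

**Lemma 3.2** *(a) A MAX or MIN gate with $\mu$-quiet inputs is $\mu$-quiet and satisfies $|y-\min\{X,r\}|<\mu$.*

*(b) Let $y=\mathrm{MIN}(X,r)$. Suppose that $r$ is $\mu$-quiet and $X<r$ before a step of size $\Delta$ in which $X$ moves. Then $y$ moves, and $y'>X-\mu+\Delta$.*

A *comparator* on signals $p,q$ consists of the four gates

$$y_1=\mathrm{MIN}(p,q),\quad y_2=\mathrm{MIN}(q,p),\quad \mathit{high}=\mathrm{MAX}(p,q),\quad \mathit{low}=\mathrm{MAX}(y_1,y_2).$$

Its outputs are *high* and *low*, with ideal values $\max\{p,q\}$ and $\min\{p,q\}$.

Let $p$ and $q$ be $\mu$-quiet before a step of size $\Delta>\mu$ in which at least one of them moves. By symmetry assume that $p$ moves. If $p\ge q$, then $\mathit{high}<p+\mu<p'$, so *high* moves.

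If $p<q$, Lemma 3.2 shows that $y_1$ moves, that $y_1'>p-\mu+\Delta$, and that before the step

$$y_2<p+\mu,\qquad \mathit{low}<\max\{y_1,y_2\}+\mu<p+2\mu.$$

If $\Delta\ge3\mu$, then $y_1'>\mathit{low}$, so *low* moves. If $\Delta<3\mu$ and $q\ge p+4\mu$, then $y_2<p'$ and $y_2+\Delta<q$, so $y_2$ moves as well. Then $\max\{y_1,y_2\}$ grows by more than $\mu$, and again *low* moves. Therefore:

**Lemma 3.3** *Let the inputs $p,q$ of a comparator be $\mu$-quiet before a step of size $\Delta>\mu$ in which at least one of them moves. If $\Delta\ge3\mu$, or if $|p-q|\ge4\mu$ before the step, then one of the outputs moves.*

### 3.3 Halving the speed of a node

From now on $R=2^m$ with $m\ge1$. A *halver* has an input node $u$ and an integer parameter $\mu\ge1$. Its outputs advance at about half the speed of $u$, yet the first long step of $u$ moves one of them.

Let $P=16m\mu$. The halver consists of two chains of $m$ comparators, one for each shift $\theta\in\{0,P/2\}$. A chain starts with $p_m=a_u+\theta$ and $q_m=a_s$. For $j=m,\dots,1$, the signals $p_{j-1}$ and $q_{j-1}$ are the high and low outputs of a comparator on

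$$p_j-2^{j-2}P\qquad\text{and}\qquad q_j+2^{j-2}P.$$

The four *outputs* of the halver are the gates $p_0,q_0$ of the two chains. The *principal* output is $p_0$ in the chain with $\theta=0$.

Consider first the ideal values for a given $a_u\in[0,R]$, and put $D_j=p_j-q_j$. Then

$$p_j+q_j=a_u+\theta,\qquad D_m=a_u+\theta\le2^mP,\qquad D_{j-1}=|D_j-2^{j-1}P|.$$

By induction, $0\le D_j\le2^jP$ and $D_j\equiv\pm(a_u+\theta)\pmod P$. Let $D_0^{\rm init}$ be the value of $D_0$ at $a_u=0$. The ideal advances of $p_0$ and $q_0$ are, respectively,

$$\tfrac12a_u\pm\tfrac12\big(D_0-D_0^{\rm init}\big).$$

Both are within $P/2=8m\mu$ of $a_u/2$. For $\theta=0$ and $a_u=0$ the recurrence gives $D_j=2^jP$ for all $j<m$. Thus $D_0^{\rm init}=P$ in that chain, and the principal output has ideal advance at most $a_u/2$.

Now consider the actual values while $u$ is $\mu$-quiet. By Lemma 3.2(a) all gates of the halver are $\mu$-quiet. A comparator has two layers of gates, and taking a maximum or minimum does not enlarge errors. So $p_j$ and $q_j$ are within $2(m-j)\mu$ of their ideal values for the current $a_u$. In particular, the advance of each output is within $10m\mu$ of $a_u/2$.

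At any such moment, for one of the two shifts, $a_u+\theta$ is at distance at least $P/4=4m\mu$ from every multiple of $P$. In that chain the ideal inputs of each comparator differ by $|D_j-2^{j-1}P|\ge4m\mu$. The actual inputs therefore differ by at least $4m\mu-4(m-1)\mu=4\mu$. If $u$ now moves in a step longer than $\mu$, Lemma 3.3 applies to each comparator of this chain in turn. This proves:

**Lemma 3.4** *In a halver with input $u$ and parameter $\mu$:*

*(a) The ideal advance of the principal output is at most $a_u/2$.*

*(b) While $u$ is $\mu$-quiet, each output $x$ is $\mu$-quiet and $|a_x-a_u/2|\le10m\mu$.*

*(c) In the first step longer than $\mu$ in which $u$ moves, some output moves.*

### 3.4 The blocks and the lower bound

Fix $k\ge3$. A *block* has an input node $u$ and an integer parameter $\nu\ge1$. Attach a halver to $u$, then a halver to each of its outputs, and so on for $k$ levels, all with parameter $\mu=5\nu$. Call the $4^k$ outputs of the last level *leaves*. Let $\rho$ be the leaf reached by always taking the principal output. Complete the block with the gates

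$$y_{x,i}=\mathrm{MIN}(a_x+i\nu,\ a_\rho)\qquad\text{for all leaves $x$ and integers }|i|\le200m,$$

and the output gate $z=\mathrm{MAX}(a_\rho,\text{ all }y_{x,i})$. The block has $O(4^km)$ wires. The ideal value of $z$ is $a_\rho$, so by Lemma 3.4(a) its ideal advance is at most $2^{-k}a_u$.

Suppose that $z$ is $\nu$-quiet throughout a run. We first show that at all times

$$z<a_\rho+2\nu.\tag{6}$$

This holds initially, and it can be violated only in a step that moves $z$. Such a step has $\Delta\le\nu$, and some target of $z$ moves above $z$ in it. That target is either $a_\rho$, or a gate $y=y_{x,i}$ with $y<a_\rho'$ by (3). In both cases its new value is below $a'_\rho+\nu$. Hence $z'<a'_\rho+2\nu$, which proves (6).

It follows that $\rho$ is $2\nu$-quiet throughout. Indeed, by (6), a longer move of $\rho$ would move $z$.

Now suppose that $u$ moves in some step of size $\Delta>5\nu$, and take the first such step. By Lemma 3.4(b) and (c), applied level by level, some leaf $x$ moves in it. Before this step, the advance of every leaf differs from $2^{-k}a_u$ by less than $10m\mu(1+\frac12+\frac14+\cdots)=20m\mu$. Hence $|a_x-a_\rho|<200m\nu$, and there is an integer $i$ with $|i|\le200m$ and

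$$a_\rho-\nu\le a_x+i\nu<a_\rho.$$

Apply Lemma 3.2(b) to $y_{x,i}$, whose target is $2\nu$-quiet. With (6) it gives

$$y'_{x,i}>(a_\rho-\nu)-2\nu+\Delta>a_\rho+2\nu>z.$$

So $z$ moves in a step longer than $\nu$, a contradiction. Therefore:

**Lemma 3.5** *The output $z$ of a block has ideal advance at most $2^{-k}a_u$. If $z$ is $\nu$-quiet throughout a run, then the input $u$ is $5\nu$-quiet throughout that run.*

Let $b\ge1$ and $m=kb$. Connect $b$ blocks in sequence. Block $i$ has input $u_{i-1}$, output $u_i$ and parameter $\nu=5^{b-i}$, where $u_0=f$. Take the project that Lemma 3.1 gives for this circuit.

At $a_f=R$ the ideal advance of $u_b$ is at most $2^{-kb}R=1$. In a run that ends at an optimum, the final advance of $u_b$ is its ideal advance, so $u_b$ is 1-quiet throughout. Applying Lemma 3.5 to the blocks $b,b-1,\dots,1$ shows that $f$ is $5^b$-quiet throughout. Since $f$ moves in every step, we obtain:

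**Theorem 3.1** *For all integers $k\ge3$ and $b\ge1$ there is a project with linear costs, depth 3, required reduction $R=2^{kb}$ and $n=O(4^kkb^2)$ activities, on which a one-pass run can end at an optimal schedule only if all its steps have size at most $5^b$. Every such run has at least*

$$R^{\,1-(\log_25)/k}$$

*steps. The durations are at most $3R$, and the prices are integers of $O(n\log(nR))$ bits.*

For $k=3$ the bound is $(8/5)^b=2^{\Omega(\sqrt n)}$, while the input length is polynomial in $b$. On the same projects, the restarting algorithm of [Hochbaum (2023)] uses $O(b^5)$ cuts.

## 4 The approximation scheme

In Sections 4.1 and 4.2 the project is arbitrary, with convex costs and depth $L$.

### 4.1 The problem on a grid

For $p\ge0$, let $\Lambda_p$ be the set of schedules with $t_v\equiv t^0_v\pmod{2^p}$ for all $v$. For $T\equiv T^0\pmod{2^p}$, let $\varphi_p(T)$ be the least cost of a schedule in $\Lambda_p$ with $t_f=T$. Then $\varphi_p$ is nonincreasing, $\varphi_p(T^0)=0$ and $\varphi_0(T^*)=\mathrm{OPT}$. Write $\Delta=2^p$.

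We use an exchange argument that is standard in discrete convex analysis; see [Murota (2003)]. Let $\mathbf t,\hat{\mathbf t}\in\Lambda_p$ have finite cost and $\hat t_f<t_f$. Let $W=\{v:\hat t_v<t_v\}$, so that $f\in W$ and $s\notin W$. Then

$$C(\mathbf t-\Delta\mathbf 1_W)+C(\hat{\mathbf t}+\Delta\mathbf 1_W)\le C(\mathbf t)+C(\hat{\mathbf t}).\tag{7}$$

To see this, let an arc entering $W$ have time differences $\tau$ and $\hat\tau$ in the two schedules. Then $\hat\tau\le\tau-\Delta$. The new differences $\tau-\Delta$ and $\hat\tau+\Delta$ lie in $[\hat\tau,\tau]$ and have the same sum, so convexity applies. Arcs leaving $W$ are symmetric, and the other arcs are unaffected.

Taking $\mathbf t$ and $\hat{\mathbf t}$ optimal in $\Lambda_p$ for $T+\Delta$ and $T-\Delta$ gives $2\varphi_p(T)\le\varphi_p(T+\Delta)+\varphi_p(T-\Delta)$. Taking any $\mathbf t$ with $t_f=T$, and $\hat{\mathbf t}$ optimal for $T-\Delta$, gives $C(\mathbf t-\Delta\mathbf 1_W)-C(\mathbf t)\le\varphi_p(T-\Delta)-\varphi_p(T)$. Hence:

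**Lemma 4.1** *The function $\varphi_p$ is convex on its grid. Let $\mathbf t\in\Lambda_p$ have finite cost and finish time $T$. Whether or not $\mathbf t$ is optimal, a $2^p$-step from $\mathbf t$ raises the cost by at most $\varphi_p(T-2^p)-\varphi_p(T)$.*

With $p=0$ this recovers the fact that $R$ unit steps reach the optimum.

Next we compare two consecutive grids. Let $T\equiv T^0\pmod{2\Delta}$, and let $\mathbf t\in\Lambda_p$ have $t_f=T-(L-1)\Delta$. Let $\lambda_v$ be the largest number of arcs on a path from $s$ to $v$, so that $\lambda_f=L$. Delay each $v\ne s$ by $(\lambda_v-1)\Delta$ or by $\lambda_v\Delta$, whichever makes its time congruent to $t^0_v$ modulo $2\Delta$.

The new schedule lies in $\Lambda_{p+1}$ and finishes at $T$. On each arc $(i,j)$ we have $\lambda_j-1\ge\lambda_i$, so no time difference shrinks and the cost does not grow. This shows:

**Lemma 4.2** *For $T\equiv T^0\pmod{2^{p+1}}$, we have $\varphi_{p+1}(T)\le\varphi_p\big(T-(L-1)2^p\big)$.*

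### 4.2 The algorithm: One-pass PD-algorithm

The algorithm has an integer parameter $N\ge L$. It reserves at least $N$ steps for every step size below the largest.

ONE-PASS PD-ALGORITHM $(G,R,N)$.

**Step 0** Set $p:=0$ and $Q:=R$.

**Step 1** While $Q>N+1$: choose $N_p\in\{N,N+1\}$ so that $Q-N_p$ is even, then set $Q:=(Q-N_p)/2$ and $p:=p+1$.

**Step 2** Set $\bar p:=p$, $N_{\bar p}:=Q$ and $\mathbf t:=\mathbf t^0$.

**Step 3** For $p=\bar p,\dots,0$, call SHORTEN $(\mathbf t,2^p)$ exactly $N_p$ times. Output $\mathbf t$.

By construction $R=\sum_pN_p2^p\ge N(2^{\bar p}-1)$. So the number of cuts is at most

$$\min\big\{R,\ (N+1)\big(1+\log_2(1+R/N)\big)\big\}=O\big(N\log(1+R/N)\big).$$

Let $T_p$ be the finish time after the stage with step size $2^p$, so that $T_0=T^*$, and put $T_{\bar p+1}=T^0$. For $p<\bar p$, Lemma 4.2 and $N_p\ge L$ give

$$\varphi_{p+1}(T_{p+1})\le\varphi_p\big(T_{p+1}-(L-1)2^p\big)\le\varphi_p(T_p).\tag{8}$$

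Thus all the values $\varphi_p(T_p)$ are finite. Put $B_p=\varphi_p(T_p)-\varphi_p(T_{p+1})\ge0$ and $B=\sum_pB_p$. During stage $p$ the schedule lies in $\Lambda_p$. By Lemma 4.1 every cut has finite value, and the output costs at most $B$.

Rearranging the sum gives

$$B=\mathrm{OPT}+\sum_{p<\bar p}\big[\varphi_{p+1}(T_{p+1})-\varphi_p(T_{p+1})\big].$$

By (8), the $p$-th bracket is at most the increase of $\varphi_p$ over the first $L-1$ of the $N_p$ grid intervals from $T_{p+1}$ down to $T_p$. By convexity this increase is at most $\frac{L-1}{N}B_p$. Hence $B\le\mathrm{OPT}+\frac{L-1}NB$, and we obtain:

**Theorem 4.1** *On a feasible project with convex costs and depth $L$, the One-pass PD-algorithm with $N\ge L$ meets the target $T^*$ at cost at most $\frac N{N-L+1}\mathrm{OPT}$. For $0<\varepsilon\le1$, the choice $N=L+\lfloor L/\varepsilon\rfloor$ gives cost at most $(1+\varepsilon)\mathrm{OPT}$ with $O\big(\frac L\varepsilon\log(1+\frac{\varepsilon R}L)\big)$ minimum cuts.*

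### 4.3 The matching lower bound

Let $L\ge4$, $0<\varepsilon\le1/200$ and $R\ge8$. Define

$$K=\min\Big\{R,\ (L-3)\Big\lfloor\frac1{24\varepsilon}\Big\rfloor\Big\},\qquad h=\min\{L-3,R\},\qquad J=\lfloor K/h\rfloor,\qquad M=Jh.$$

Then $1\le J\le\frac1{24\varepsilon}$ and $4\le K/2\le M\le K$. In particular $M=\Theta(\min\{R,L/\varepsilon\})$.

**The gadget.** For an integer $\delta\ge1$ with $M\delta\le R$, we build a shallow gadget that acts like a path of $M$ cheap activities, each of which can be expedited by only $\delta$. Besides $s$ and $f$, it has a node $e$ and nodes $v_{j,i}$ for $1\le j\le J$ and $0\le i\le h$. Its activities are as follows, and those that are not fixed have minimum duration 0.

| Activity | Normal duration | Price |
|---|---|---|
| $(s,v_{j,0})$ | $R$ | 2 if $j=1$, otherwise 3 |
| $(v_{j,i-1},v_{j,i})$, $1\le i\le h$ | $\delta$ | 1 |
| $(v_{j,h},e)$ | $R$ | 3 |
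| $(v_{j+1,0},v_{j,h})$, $j<J$ | $h\delta$ | fixed |
| $(e,f)$ | $R+(M-h)\delta$ | fixed |

The depth is $h+3\le L$. The project will consist of several gadgets that share only $s$ and $f$, together with an activity $(s,f)$ of normal duration $4R$, minimum duration $3R$ and price 0. Thus $T^0=4R$ and $T^*=3R$, and each minimum cut problem separates over the gadgets. The fixed activities impose

$$a_{v_{j,h}}\le a_{v_{j+1,0}}\quad(j<J),\qquad a_e\ge a_f-(R-M\delta).\tag{9}$$

List the nodes in the order $v_{1,0},\dots,v_{1,h},v_{2,0},\dots,v_{J,h},e$. Call a consecutive pair a *link* if it has the form $(v_{j,i-1},v_{j,i})$, and a *joint* otherwise. Its *difference* $D$ is the advance of the later node minus that of the earlier one. Feasibility requires $D\le\delta$ on links. Using $x^+=x+(-x)^+$, the cost of the gadget during a run equals

$$(3J-2)\,a_e+a_{v_{1,0}}+\Pi,\qquad \Pi=2\sum_{\rm joints}D+\sum_{\rm links}(-D)^++3\sum_j(a_{v_{j,h}}-a_e)^+.$$

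By (9), every joint except the last has $D\ge0$. The last joint and the term $j=J$ together contribute $2D+3(-D)^+\ge0$. Hence $\Pi\ge0$, with equality exactly when all joints have $D=0$ and all links have $D\ge0$. Moreover, $\Pi\ge2D$ for each joint.

**The steps.** We claim that $\Pi=0$ throughout a run. Assume this before a step of size $\Delta$. Call the step *active* if (9) forces $e$ to move.

If the step is not active, leaving all nodes of the gadget in place costs nothing. So a minimum cut moves neither $e$ nor $v_{1,0}$, and keeps $\Pi=0$.

If the step is active, moving all the listed nodes costs $(3J-1)\Delta$. So a minimum cut that moves $v_{1,0}$ keeps $\Pi=0$. A minimum cut that leaves $v_{1,0}$ in place must raise the difference of some consecutive pair by $\Delta$. This pair is not a joint, since that would cost at least $3J\Delta$. So it is a link, and $\Delta\le\delta$. Moving exactly the later node of this link and all nodes listed after it is then feasible and costs $(3J-2)\Delta$. Hence the minimum cut again keeps $\Pi=0$.

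This proves the claim. It also shows that $e$ moves only in active steps, and that $v_{1,0}$ moves in every active step longer than $\delta$.

**The count.** The active steps have total size at least $M\delta$, and each ends with $R-a_f<M\delta$. Let $S_\delta$ be the number of steps of the run that end with $R-a_f\in[M\delta/2,\,M\delta)$. The steps of size at most $\delta$ that end with $R-a_f<M\delta/2$ have total size at most $M\delta/2+\delta$. So at the end of the run

$$a_{v_{1,0}}\ge M\delta/2-(S_\delta+1)\delta.$$

Call $\delta$ *bad* if $S_\delta<\lfloor M/4\rfloor$. The final cost of the gadget is always at least $(3J-2)M\delta$, and it is larger by at least $M\delta/4$ if $\delta$ is bad. On the other hand, the cost $(3J-2)M\delta$ is attainable at $a_f=R$: take $a_{v_{1,0}}=0$, $D=\delta$ on all links and $D=0$ on all joints.

Let $g=1+\lfloor\log_2(R/M)\rfloor$. Use one gadget for each $\delta=1,2,4,\dots,2^{g-1}$, with its prices multiplied by $2^g/\delta$. In units of $2^gM$, we have $\mathrm{OPT}\le(3J-2)g$. A run with $g_{\rm bad}$ bad values costs at least $(3J-2)g+g_{\rm bad}/4$.

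If the run costs at most $(1+\varepsilon)\mathrm{OPT}$, then $g_{\rm bad}\le12\varepsilon Jg\le g/2$. The intervals $[M\delta/2,M\delta)$ are disjoint, so the run has at least $\frac g2\lfloor M/4\rfloor$ steps. This is $\Omega(R)$ when $R\le L/\varepsilon$, and $\Omega\big(\frac L\varepsilon(1+\log\frac{\varepsilon R}L)\big)$ otherwise. We have proved:

**Theorem 4.2** *For all integers $L\ge4$ and $R\ge8$, and all $0<\varepsilon\le1/200$, there is a project with linear costs, depth at most $L$ and required reduction $R$ on which every one-pass run of cost at most $(1+\varepsilon)\mathrm{OPT}$ has $\Omega\big(\frac L\varepsilon\log(1+\frac{\varepsilon R}L)\big)$ steps. The implied constant is absolute.*

## References

[Ahuja, Hochbaum and Orlin (2004)] R. K. Ahuja, D. S. Hochbaum and J. B. Orlin. A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem. *Algorithmica* 39:189–208, (2004).

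[Chen et al. (2022)] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *Proceedings of FOCS*, (2022).

[Duan and Pettie (2014)] R. Duan and S. Pettie. Linear-time approximation for maximum weight matching. *Journal of the ACM* 61(1), Article 1, (2014).

[Hochbaum (2016)] D. S. Hochbaum. A polynomial time repeated cuts algorithm for the time cost tradeoff problem: The linear and convex crashing cost deadline problem. *Computers & Industrial Engineering* 95:64–71, (2016).

[Hochbaum (2023)] D. S. Hochbaum. Errata: A polynomial time repeated cuts algorithm for the time cost tradeoff problem: The linear and convex crashing cost deadline problem. Manuscript, June 6, (2023).

[Kolmogorov and Shioura (2009)] V. Kolmogorov and A. Shioura. New algorithms for convex cost tension problem with application to computer vision. *Discrete Optimization* 6:378–393, (2009).

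[Luo, Jin and Ye (2024)] R. Luo, K. Jin and Z. Ye. Simple $k$-crashing plan with a good approximation ratio. *Proceedings of AAMAS*, arXiv:2404.10514, (2024).

[Murota (2003)] K. Murota. *Discrete Convex Analysis*. SIAM, (2003).

[Phillips and Dessouky (1977)] S. Phillips and M. I. Dessouky. Solving the project time/cost tradeoff problem using the minimal cut concept. *Management Science* 24:393–400, (1977).

[Skutella (1998)] M. Skutella. *Approximation and Randomization in Scheduling*. PhD thesis, Technische Universität Berlin, (1998).

[Zadeh (1973)] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* 5:255–266, (1973).
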